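# A DEGREE FOR WEAK SOLUTIONS OF VARIATIONAL INEQUALITIES WITH MONOTONE OPERATORS AND RELATIVE $(S_+)$ PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a degree which counts the weak (Minty) solutions of a variational inequality for $T+S$ on a closed convex subset $K$ of a reflexive Banach space. Here $T$ is an arbitrary monotone operator, and no qualification condition links it to $K$. The perturbation $S$ is a demicontinuous image of an upper semicontinuous map with acyclic or aspheric values. It has to be of class $(S_+)$ only along the graph of the weak restriction of $T$ to $K$, and it may be unbounded, with a relative bound less than $1$. Weak and strong solutions coincide if $T+N_K$ is maximal monotone. This answers the question of Kim and Väth whether the qualification condition in their degree theory can be dropped: for weak solutions it can, and for strong solutions it cannot.

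*2020 Mathematics Subject Classification.* Primary: 47H11; Secondary: 47H04, 47H05, 47J20.

*Key words and phrases.* Degree theory; monotone operator; variational inequality; weak solution; class $(S_+)$; acyclic map.

## 1. Introduction

In this paper $X\ne\{0\}$ is a real reflexive Banach space, $\langle x,x^*\rangle:=x^*(x)$, and $K\subseteq X$ is nonempty, closed and convex. Let $T,S\colon X\multimap X^*$ be multivalued maps, with $T$ monotone. A point $x\in K$ is a *strong solution* of the variational inequality for $T+S$ if there are $\eta\in T(x)$ and $y\in S(x)$ with

$$\langle \xi-x,\eta+y\rangle\ge0\quad\text{for all }\xi\in K. \tag{1.1}$$

It is a *weak solution* if there is $y\in S(x)$ with

$$\langle \xi-x,\eta+y\rangle\ge0\quad\text{for all }\xi\in K\text{ and all }\eta\in T(\xi). \tag{1.2}$$

Strong solutions are weak solutions. The weak notion is the customary one for evolution inequalities with irregular constraints, see e.g. [21].

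For $K=X$, a degree for such problems goes back to Skrypnik [24] ($T=0$) and Browder [11] ($T$ maximal monotone). Convex-valued $S$ are treated in [26, 3]. These theories also handle a constraint if it can be absorbed into a maximal monotone operator, cf. [19]. For $T=0$ and general $K$, maps with nonconvex values were admitted in [7].

Kim and Väth [18, Theorem 2.8] combined the two directions. They assume that $X$ is separable, that $T$ is maximal monotone, and that $S$ is bounded and of class $(S_+)$. They also require a convex-valued representation of $S$ or locally contractible finite-dimensional sections of the domain. Finally, if $\overline U_K$ denotes the closure of the part of $K$ on which the degree is taken, they suppose that

$$\operatorname{int}K\cap D(T)\ne\emptyset\quad\text{or}\quad K\cap\operatorname{int}D(T)\ne\emptyset\quad\text{or}\quad \sup_{x\in\overline U_K\cap D(T)}\ \inf_{\eta\in T(x)}\|\eta\|<\infty. \tag{1.3}$$

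They leave open whether (1.3) can be omitted.

Another line of research weakens the $(S_+)$ condition. Berkovits and Mustonen [8] impose it only on sequences which are bounded in the graph norm of a densely defined *linear* maximal monotone operator. A further bounded or strongly quasibounded maximal monotone summand is allowed in [1, 2]. Operators with compact resolvent are considered in [12, 20]. Relative conditions of this kind appear already in existence theorems of Brézis [9].

Our main result, Theorem 2.4, goes beyond [18] in three respects.

1. There is a degree for weak solutions for *every* monotone $T$ and *every* $K$. Neither (1.3) nor the maximality of $T$ is needed.
2. The map $S$ needs to be defined, and of class $(S_+)$, only along the graph of an operator $T_K$ which is in general nonlinear and multivalued. It may be unbounded with relative bound $\theta<1$, and this restriction on $\theta$ is sharp.
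3. Separability and local contractibility are not needed, and acyclic values are admitted besides aspheric ones.

To our knowledge, (1) is new even for single-valued $S$, and (2) is new for general nonlinear maximal monotone $T$ even if $K=X$.

For strong solutions we find the exact replacement of (1.3). If $T$ has a zero in $K$, then a degree with the existence and normalization properties is available on all bounded open sets if and only if $T+N_K$ is maximal monotone (Theorem 2.5). The first two alternatives in (1.3) imply this maximality. The third does not, and under that alternative alone [18, Theorem 2.8] is false as stated (Example 2.6).

There are some limits. We allow homotopies of $T$ only when $T+N_K$ stays maximal monotone. We do not treat merely pseudomonotone $S$ as in [3], and we do not claim to cover the densely defined quasibounded perturbations of [17].

## 2. Main results

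We fix an equivalent norm for which $X$ and $X^*$ are locally uniformly convex [14, Chapter VII]. If the given norm has this property, we keep it. Maps are identified with their graphs, $D(T):=\{x:T(x)\ne\emptyset\}$, and $\rightharpoonup$ denotes weak convergence. For open $U\subseteq X$ we put $U_K:=U\cap K$, write $\overline U_K$ for its closure, and put $\partial_KU_K:=\overline U_K\setminus U_K$.

For $x\in K$, the *normal cone* and the *weak restriction* of $T$ to $K$ are

$$N_K(x):=\{u\in X^*:\langle\xi-x,u\rangle\le0\text{ for all }\xi\in K\},$$

$$T_K(x):=\{u\in X^*:\langle\xi-x,\eta-u\rangle\ge0\text{ for all }\xi\in K,\ \eta\in T(\xi)\}.$$

Both sets are empty for $x\notin K$. Thus (1.1) means $0\in T(x)+N_K(x)+S(x)$, and (1.2) means $0\in T_K(x)+S(x)$. The map $T_K$ need not be monotone. We write $\operatorname{weak}_M(T,S)$ for the set of weak solutions in $M$.

A *$K$-extension* of $T$ is a maximal monotone map $A$ with $D(A)\subseteq K$ and $T(x)\subseteq A(x)$ for all $x\in K$. A family $(A_t)_{t\in[0,1]}$ of maximal monotone maps is *continuous* if, whenever $t_n\to t$, each point of $A_t$ is a norm limit of points of $A_{t_n}$.

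A nonempty compact set is *acyclic* if it has the integral Čech cohomology of a point. A nonempty compact subset of a metric space $\Gamma$ is *aspheric* in $\Gamma$ if each of its neighbourhoods $W$ contains a neighbourhood $W'$ such that every continuous map $S^n\to W'$, $n\ge0$, is null-homotopic in $W$.

**Definition 2.1.** A multivalued map into $\Gamma$ is *regular* if it is upper semicontinuous and one of the following holds: $\Gamma$ is a Hausdorff space and all values are acyclic, or $\Gamma$ is a metric space and all values are aspheric in $\Gamma$.

**Definition 2.2.** Let $M\subseteq X$ be closed and bounded, and let $B_t\colon X\multimap X^*$ for $t\in[0,1]$. Equip

$$G:=\{(t,x,u):t\in[0,1],\ x\in M,\ u\in B_t(x)\}$$

with the norm topology. Let $H$ be a multivalued map into $X^*$, defined for those $(t,x)$ with $x\in M\cap D(B_t)$. We write $H\in\mathcal S^+_B([0,1]\times M)$ if the following holds.

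- **(H1)** $H(t,x)=\varphi(t,x,\Phi(t,x))$, where $(t,x,u)\mapsto\Phi(t,x)$ is a regular map $G\multimap\Gamma$, and $(t,x,u,\gamma)\mapsto\varphi(t,x,\gamma)$ is continuous from $G\times\Gamma$ into $X^*$ with the weak topology.
- **(H2)** There are $c\ge0$ and $\theta\in[0,1)$ such that $\|y\|\le c+\theta\|u\|$ for all $(t,x,u)\in G$ and $y\in H(t,x)$.
- **(H3)** If $(t_n,x_n,u_n)\in G$ is a *bounded* sequence, $y_n\in H(t_n,x_n)$, $t_n\to t$, $x_n\rightharpoonup x$, $y_n\rightharpoonup y$, and $\limsup\langle x_n-x,y_n\rangle\le0$, then $x_n\to x$ and $y\in H(t,x)$.

If nothing depends on $t$, we write $S\in\mathcal S_B^+(M)$.

As usual for compositions of multivalued maps, the representation in (H1), including the chosen alternative in Definition 2.1, is part of the data. Maps defined on larger sets are tacitly restricted.

**Remark 2.3.** The graph of $T_K$ is sequentially closed for the norm topology of $X$ and the weak topology of $X^*$. Hence $\mathcal S^+_{T_K}(\overline U_K)$ contains the following maps, with $\theta=0$.

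(a) The maps of the class $\mathcal{CJ}(\overline U_K,X^*)\cap\mathcal S^+(\overline U_K)$ from [18], for every $T$.

(b) Bounded multivalued $(S_+)$ maps which are upper semicontinuous into the weak topology and have nonempty convex weakly compact values. Here $\Gamma=X^*$ with the weak topology.

(c) The bounded demicontinuous maps which are of class $(S_+)$ with respect to $D(T)$ as in [8], if $K=X$ and $T$ is linear, densely defined and maximal monotone.

(d) All bounded demicontinuous maps, if bounded subsets of the graph of $T_K$ have relatively compact projections to $X$.

**Theorem 2.4.** *To every monotone $T\colon X\multimap X^*$, every bounded open $U\subseteq X$, and every $S\in\mathcal S^+_{T_K}(\overline U_K)$ with $\operatorname{weak}_{\partial_KU_K}(T,S)=\emptyset$ one can assign an integer $\deg_K(T,S,U)$ with the following properties.*

(a) (Homotopy invariance). *Let $T_t$, $t\in[0,1]$, be monotone. Suppose that $T_t$ is independent of $t$, or that $(T_t+N_K)$ is a continuous family of maximal monotone maps. Let $H\in\mathcal S_B^+([0,1]\times\overline U_K)$ with $B_t:=(T_t)_K$. If $\operatorname{weak}_{\partial_KU_K}(T_t,H(t,\cdot))=\emptyset$ for all $t$, then $\deg_K(T_t,H(t,\cdot),U)$ is constant.*

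(b) (Excision and additivity). *If $U_1,U_2\subseteq U$ are open and disjoint and contain together all weak solutions in $\overline U_K$, then*

$$\deg_K(T,S,U)=\deg_K(T,S,U_1)+\deg_K(T,S,U_2).$$

(c) (Existence). *If $\deg_K(T,S,U)\ne0$, then there is a weak solution in $U$. Moreover, $0\in A(x)+S(x)$ has a solution in $U$ for every $K$-extension $A$ of $T$.*

(d) (Normalization). *If there is $x_0\in U_K\cap D(T)$ with*

$$\langle x-x_0,u+y\rangle\ge0\quad\text{for all }x\in\partial_KU_K,\ u\in T_K(x),\ y\in S(x), \tag{2.1}$$

*then $\deg_K(T,S,U)=1$.*

(e) (Invariance under extension). *If $T'$ is monotone and $T(x)\subseteq T'(x)$ for all $x\in K$, then $\deg_K(T',S,U)$ is defined and equals $\deg_K(T,S,U)$.*

By the definition of $T_K$, condition (2.1) holds if some $u_0\in T(x_0)$ satisfies

$$\langle x-x_0,u_0+y\rangle\ge0\quad\text{for all }x\in\partial_KU_K,\ y\in S(x). \tag{2.2}$$

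The case $u_0=0$ is the normalization condition of [18].

**Theorem 2.5.** *Let $T$ be monotone.*

(a) *We have $T+N_K\subseteq T_K$, with equality if and only if $T+N_K$ is maximal monotone. In that case weak and strong solutions coincide.*

(b) *Let $0\in T(x_0)$ for some $x_0\in K$. Consider all pairs $(S,U)$ such that $U$ is bounded and open, $S\colon\overline U_K\to X^*$ is bounded, continuous and of class $(S_+)$, and no strong solution lies in $\partial_KU_K$. Then $T+N_K$ is maximal monotone if and only if there is an integer-valued function of these pairs with the following two properties:*

- *it vanishes if $U$ contains no strong solution;*
- *it equals $1$ if $x_0\in U$ and $\langle x-x_0,S(x)\rangle\ge0$ on $\partial_KU_K$.*

Both theorems are proved in Section 3. If $T$ is maximal monotone and one of the first two alternatives in (1.3) holds, then $T+N_K$ is maximal monotone by Rockafellar's sum theorem [22]. In these cases Theorem 2.4 therefore contains [18, Theorem 2.8].

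**Example 2.6.** The third alternative in (1.3) does not suffice for strong solutions. Let $X=\mathbb R^2$, let $K$ be the closed disc with centre $(0,1)$ and radius $1$, and let $T$ be the normal cone map of $\mathbb R\times\{0\}$. Put $S(x):=(-1,0)$, and let $U\supseteq K$ be an open ball.

The supremum in (1.3) is $0$. Since $0\in T(0)$ and $\partial_KU_K=\emptyset$, the properties (c) and (d) of [18, Theorem 2.8] would give a strong solution. As $K\cap D(T)=\{0\}$, there would be $s\in\mathbb R$ with $-\xi_1+s\xi_2\ge0$ on $K$. This fails at $\xi=(\sin\alpha,1-\cos\alpha)$ for small $\alpha>0$. The origin is, however, a weak solution.

The gap lies in the proof of [18, Lemma 3.7], where the estimate (3.5) of that paper is applied at points which need not belong to $D(T)$.

**Remark 2.7.** One can repair the third alternative by requiring that $T(x)$ contain an element of norm at most $C$ for *every* $x\in\overline U_K$. This case is also covered. Let $T$ be maximal monotone and $S$ as in Remark 2.3(a).

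Let $x\in U_K$, $u\in T_K(x)$ and $\xi\in K$. Testing with $x+s(\xi-x)$ and letting $s\downarrow0$, we find $\eta\in T(x)$ with $\|\eta\|\le C$ and $\langle\xi-x,\eta-u\rangle\ge0$. By the minimax theorem, one such $\eta$ serves for all $\xi$. Hence the weak solutions in $U_K$ satisfy (1.1) with $\|\eta\|\le C$.

Consider a sequence of such solutions with weak limit $x$, and insert $\xi=x$ into (1.1). Lemma 3.2 below and the $(S_+)$ property show that a subsequence converges in norm to a strong solution. So if $\partial_KU_K$ contains no strong solution, the solutions in $U_K$ form a compact set. Theorem 2.4 then applies on each open neighbourhood of this set whose closure lies in $U$.

**Example 2.8.** One cannot allow $\theta=1$ in (H2). Let $K=X=\ell^2$ and $T(x):=(nx_n)_n$ on its natural domain. Let $U$ be the open unit ball and $f\in U\setminus D(T)$. The map

$$H(t,x):=x-tT(x)-tf$$

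satisfies (H1), and (H3) holds because $T$ has compact resolvent. Also $\|H(t,x)\|\le2+\|T(x)\|$. All solutions of $T(x)+H(t,x)=0$ satisfy $\|x\|\le\|f\|<1$. For $t=0$ the degree is $1$ by (d), but for $t=1$ there is no solution.

The continuation principle [18, Theorem 2.9] now holds for weak solutions without any qualification.

**Corollary 2.9** (Continuation principle). *Let $T$ be monotone, $U$ bounded and open, and $H\in\mathcal S^+_{T_K}([0,1]\times\overline U_K)$. Suppose that $S:=H(0,\cdot)$ satisfies (2.2) with some $x_0\in U_K$ and $u_0\in T(x_0)$. Then $\operatorname{weak}_{\partial_KU_K}(T,H(t,\cdot))\ne\emptyset$ for some $t$, or $\operatorname{weak}_{U_K}(T,H(t,\cdot))\ne\emptyset$ for all $t$.*

*Proof.* If the first assertion fails, the degree is $1$ for all $t$ by (a) and (d). Now apply (c). $\square$

The next example uses the improvements (1) and (2) at the same time.

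**Example 2.10** (Parabolic problems with a measurable obstacle). Let $\Omega\subseteq\mathbb R^N$ be bounded and open, $Q:=(0,1)\times\Omega$, and $X:=L^2(0,1;H^1_0(\Omega))$. Put $T(x):=\partial_tx$ on $D(T):=\{x\in X:\partial_tx\in X^*,\ x(0)=0\}$. Let $K:=\{x\in X:x\ge\psi\}$, where $\psi$ is measurable and $K$ contains some $\xi_0\in D(T)$. For $f\in X^*$ and continuous $a\colon\mathbb R\to[a_0,a_1]\subset(0,\infty)$, put

$$S(x):=-\operatorname{div}(a(x)\nabla x)-f.$$

The sum $T+N_K$ need not be maximal monotone, and $S$ need not be of class $(S_+)$. Nevertheless $S\in\mathcal S^+_{T_K}(\overline U_K)$ for every bounded open $U$.

Since $S$ is bounded and continuous, only (H3) needs proof. Let $u\in T_K(x)$ and $0\le\phi\in C_c^\infty(Q)$. Test with $\xi=\xi_0+\lambda\phi$ and let $\lambda\to\infty$. Since $\langle\phi,\partial_t\phi\rangle=0$ and $\langle\phi,\partial_t\xi_0\rangle+\langle\xi_0,\partial_t\phi\rangle=0$, we get $\partial_tx-u\ge0$ in the sense of distributions. Thus for $0\le\chi\in C_c^\infty(\Omega)$ the function

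$$t\mapsto\int_\Omega x(t)\chi-\int_0^t\langle\chi,u(s)\rangle\,ds$$

agrees almost everywhere with a nondecreasing function.

Now let $(x_n,u_n)\in T_K$ be bounded and $x_n\rightharpoonup x$. The corresponding nondecreasing functions are bounded in $L^2(0,1)$, so they are relatively compact in $L^1(0,1)$ by Helly's theorem. The terms containing $u_n$ are bounded in $H^1(0,1)$. Hence $\int_\Omega(x_n-x)\chi\to0$ in $L^1(0,1)$, and by linearity this holds for all $\chi\in C_c^\infty(\Omega)$. By Rellich's theorem, for each $\varepsilon>0$ there are finitely many $\chi_j$ with

$$\|w\|_{L^2}\le\varepsilon\|w\|_{H^1_0}+\sum_j\Big|\int_\Omega w\chi_j\Big|\quad\text{for all }w\in H^1_0(\Omega).$$

Therefore $x_n\to x$ in measure, and $a(x_n)\nabla x\to a(x)\nabla x$ in $L^2(Q)$. This gives $\langle x_n-x,S(x_n)\rangle\ge a_0\|\nabla(x_n-x)\|_{L^2(Q)}^2+o(1)$, and (H3) follows.

On large balls (2.2) holds strictly with $x_0=\xi_0$, so the degree there is defined and equal to $1$.

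## 3. Construction of the degree

We first define a degree for maximal monotone operators. Then we show that all $K$-extensions of $T$ give the same value.

With our choice of norm, the duality map $J\colon X\to X^*$ is a monotone, norm-preserving homeomorphism, and $J^{-1}$ is the duality map of $X^*$. We use the following standard facts, also with $X^*$ in place of $X$ (see e.g. [11, 22]).

- **(J1)** $\langle x-x',J(x)-J(x')\rangle\ge(\|x\|-\|x'\|)^2$. Moreover, $\langle x_n-x,J(x_n)-J(x)\rangle\to0$ implies $x_n\to x$. In particular, $J$ is strictly monotone and of class $(S_+)$.
- **(J2)** In a reflexive space which is strictly convex together with its dual, a monotone map $A$ is maximal monotone if and only if $A+J$ is onto.

We also recall the classical degree for compositions of multivalued maps in finite dimensions, cf. [15, 16]. Let $V\neq\{0\}$ have dimension $n<\infty$. We identify $V^*$ with $V$ by an inner product. The choice does not affect degrees, because the inner products form a convex set.

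**Proposition 3.1.** *Let $O\subseteq V$ be open, $\Psi\colon O\multimap\Gamma$ regular, and $g\colon O\times\Gamma\to V^*$ continuous. Suppose that the zero set $Z:=\{v\in O:0\in g(v,\Psi(v))\}$ is compact. Then an integer $d(g,\Psi,O)$ is defined, and the following holds.*

- **(F1)** *If $Z$ is covered by disjoint open sets $O_1,O_2\subseteq O$, then $d(g,\Psi,O)=d(g,\Psi,O_1)+d(g,\Psi,O_2)$.*
- **(F2)** *If such data are given on an open subset of $[0,1]\times V$ and have a compact zero set, then the degree of the slices is constant.*
- **(F3)** *If $g$ does not depend on $\gamma\in\Gamma$, then $d$ is the Brouwer degree.*
- **(F4)** *If $V=V_1\oplus W$ is an orthogonal sum and $g(v+z,\gamma)=(g_1(v+z,\gamma),z)$ for $v\in V_1$, $z\in W$, then $d(g,\Psi,O)=d(g_1,\Psi,O\cap V_1)$.*

*Proof.* Choose a compact polyhedron $P\subseteq O$ with $Z\subseteq\operatorname{int}P$.

In the acyclic case, let $p\colon E\to P$ be the projection of the compact graph of $\Psi|_P$. By the Vietoris–Begle theorem [25, Theorem 6.9.15], $p$ induces isomorphisms in cohomology. The degree is the image of the generator under

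$$\check H^n(V,V\setminus\{0\})\xrightarrow{g^*}\check H^n(E,p^{-1}(\partial P))\xrightarrow{(p^*)^{-1}}\check H^n(P,\partial P)\to H^n_c(V)=\mathbb Z.$$

In the aspheric case, $\Psi|_P$ has continuous single-valued $\varepsilon$-graph approximations for every $\varepsilon>0$. Any two sufficiently fine ones are homotopic through $\varepsilon$-approximations ([16]; see also [18, Proposition 3.8]). The degree is the Brouwer degree of $v\mapsto g(v,h(v))$ on $\operatorname{int}P$ for a sufficiently fine approximation $h$.

In both cases (F1), (F3), and homotopy invariance on a fixed domain are the standard properties of these constructions. Together with excision, they show that the degree in (F2) is locally constant.

For (F4), note that $Z\subseteq V_1$. Restrict to a product neighbourhood of $Z$, and deform the data by $(g_1(v+sz,\gamma),z)$ and $\Psi(v+sz)$. The zero set does not change. For $s=0$ we have the product with $\mathrm{id}_W$. This preserves the degree, by the cross product in the acyclic case and by the product formula for the Brouwer degree in the aspheric case. $\square$

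From here up to Proposition 3.8, $(A_t)$ is a continuous family of maximal monotone maps with $D(A_t)\subseteq K$. The next two lemmas are versions with a parameter of well-known facts [10, 4].

**Lemma 3.2.** *Let $u_n\in A_{t_n}(x_n)$, $t_n\to t$, $x_n\rightharpoonup x$, $u_n\rightharpoonup u$, and $\langle x_n-x,u_n\rangle\to\ell$. Then $\ell\ge0$. If $\ell=0$, then $u\in A_t(x)$.*

*Proof.* Approximate $(\xi,\eta)\in A_t$ by $(\xi_n,\eta_n)\in A_{t_n}$. Then

$$0\le\langle x_n-\xi_n,u_n-\eta_n\rangle\to\ell+\langle x-\xi,u-\eta\rangle.$$

If $\ell\le0$, maximality gives $(x,u)\in A_t$, and the choice $(\xi,\eta)=(x,u)$ gives $\ell\ge0$. $\square$

In particular, if $A_t\subseteq B_t$ for all $t$, then the maps of class $\mathcal S_B^+$ restrict to maps of class $\mathcal S_A^+$.

**Lemma 3.3.** *For $t\in[0,1]$, $\delta>0$ and $v\in X$ there is exactly one $(x,u)\in A_t$ with*

$$v=x+\delta J^{-1}(u).$$

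*The elements $R(t,\delta,v):=x$ and $Y(t,\delta,v):=u$ are norm continuous functions of $(t,\delta,v)$.*

*Proof.* Existence follows from (J2) for $\delta^{-1}(A_t^{-1}-v)$, and uniqueness from the strict monotonicity of $J^{-1}$.

Let $(t_n,\delta_n,v_n)\to(t,\delta,v)$, with corresponding points $(x_n,u_n)$ and $(x,u)$. Choose $(\xi_n,\eta_n)\in A_{t_n}$ converging to $(x,u)$. Then

$$e_n:=x_n-\xi_n+\delta_n\big(J^{-1}(u_n)-J^{-1}(\eta_n)\big)=v_n-\xi_n-\delta_nJ^{-1}(\eta_n)\to0.$$

Pairing with $u_n-\eta_n$ and using the monotonicity of $A_{t_n}$, we obtain

$$\delta_n\langle J^{-1}(u_n)-J^{-1}(\eta_n),u_n-\eta_n\rangle\le\|e_n\|\,\|u_n-\eta_n\|.$$

By (J1), the sequence $u_n$ is bounded. Hence $\langle J^{-1}(u_n)-J^{-1}(u),u_n-u\rangle\to0$. So $u_n\to u$, and then $x_n\to x$. $\square$

The following familiar argument replaces separability.

**Lemma 3.4.** *Let $W_1,W_2,\dots$ lie in a bounded subset of $X^*$. Suppose that for every $n$ and every finite-dimensional subspace $V\subseteq X$ some element of $W_n$ vanishes on $V$. Then there are $w_n\in W_n$ with $w_n\rightharpoonup0$.*

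*Proof.* Choose inductively increasing finite-dimensional subspaces $V_n$ and $w_n\in W_n$ such that $w_n|_{V_n}=0$ and $\|w|_{V_{n+1}}\|\ge\frac12\|w\|$ for all $w\in\operatorname{span}\{w_1,\dots,w_n\}$. Put $V_\infty:=\bigcup_nV_n$. Then $\|w|_{V_\infty}\|\ge\frac12\|w\|$ on the closed span of all $w_n$. Each weak cluster point of the sequence lies in this span and vanishes on $V_\infty$, so it is $0$. $\square$

Now fix a bounded open set $U$ and $H\in\mathcal S_A^+([0,1]\times\overline U_K)$. A *state* is a tuple $(t,x,u,y)$ with $x\in\overline U_K$, $u\in A_t(x)$ and $y\in H(t,x)$. Its *residual* is $w:=u+y$.

**Lemma 3.5.** *Let $(t_n,x_n,u_n,y_n)$ be a bounded sequence of states whose residuals satisfy $w_n\rightharpoonup0$ and $\limsup\langle x_n,w_n\rangle\le0$. Then, along a subsequence, $t_n\to t$, $x_n\to x$ and $\langle x_n,w_n\rangle\to0$, where $0\in A_t(x)+H(t,x)$.*

*Proof.* We may assume that $t_n\to t$, $x_n\rightharpoonup x$, $u_n\rightharpoonup u$, $y_n\rightharpoonup-u$, and $\langle x_n-x,u_n\rangle\to\ell$. By Lemma 3.2, $\ell\ge0$. Since $\langle x,w_n\rangle\to0$, it follows that $\limsup\langle x_n-x,y_n\rangle\le-\ell\le0$. Now (H3) gives $x_n\to x$ and $-u\in H(t,x)$. Hence $\langle x_n,w_n\rangle\to0$ and $\ell=0$, and Lemma 3.2 gives $u\in A_t(x)$. $\square$

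We shall use a Galerkin scheme in the variable $v$ of Lemma 3.3. In contrast to [11, 18], the perturbation is evaluated at the resolvent point $x=R(t,\delta,v)$ rather than at $v$. Thus every approximate solution gives a point of the graph of $A_t$. The term $\delta J^{-1}(u)$ yields a bound for $u$, much as the elliptic regularization does in the linear theory [8]. The next lemma is the main estimate.

**Lemma 3.6.** *For a compact interval $I\subset(0,\infty)$, call a state $I$-small if*

$$\langle x+\delta J^{-1}(u),w\rangle\le0\quad\text{for some }\delta\in I. \tag{3.1}$$

(a) *The $I$-small states form a bounded set.*

(b) *Let $M\subseteq\overline U_K$ be closed, and suppose that $0\notin A_t(x)+H(t,x)$ for all $t\in[0,1]$ and $x\in M$. Then there is $\delta_0>0$ with the following property. For every compact interval $I\subset(0,\delta_0]$ there is a finite-dimensional subspace $V_I\subseteq X$ such that no $I$-small state satisfies both $x\in M$ and $w|_{V_I}=0$.*

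*Proof.* By (3.1) and (H2),

$$\langle x,w\rangle\le\delta\|u\|\big(\|y\|-\|u\|\big)\le\delta\|u\|\big(c-(1-\theta)\|u\|\big). \tag{3.2}$$

If $r$ bounds the norm on $\overline U_K$, the left-hand side is at least $-r(c+2\|u\|)$. Since $\delta\ge\min I>0$ and $\theta<1$, this bounds $u$, and then $y$. This proves (a).

For (b), put $\rho:=(c+1)/(1-\theta)$. We claim that there are $\varepsilon>0$ and a finite-dimensional subspace $V_1$ such that every state satisfies

$$x\in M,\quad\|u\|\le\rho,\quad w|_{V_1}=0\quad\Longrightarrow\quad\langle x,w\rangle>\varepsilon. \tag{3.3}$$

Otherwise Lemma 3.4 applies to the sets $W_n$ of residuals of the states with $x\in M$, $\|u\|\le\rho$ and $\langle x,w\rangle\le1/n$. Lemma 3.5 then produces a solution in $M$, contrary to the hypothesis.

Choose $\delta_0>0$ with $\delta_0c\rho\le\varepsilon$, and let $I\subset(0,\delta_0]$. By (3.2), an $I$-small state with $\|u\|\le\rho$ satisfies $\langle x,w\rangle\le\varepsilon$. By (3.3), it cannot satisfy both $x\in M$ and $w|_{V_1}=0$.

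An $I$-small state with $\|u\|>\rho$ satisfies $\langle x,w\rangle\le-\rho\min I$, again by (3.2). There is a finite-dimensional subspace $V_2$ on which none of the residuals of these states vanishes. Otherwise (a) and Lemma 3.4 give a bounded sequence of such states with $w_n\rightharpoonup0$. By Lemma 3.5 we would have $\langle x_n,w_n\rangle\to0$ along a subsequence, which is impossible.

The space $V_I:=V_1+V_2$ has the required property. $\square$

Assume now that $0\notin A_t(x)+H(t,x)$ for all $t$ and all $x\in\partial_KU_K$. Take $\delta_0$ and $V_I$ from Lemma 3.6 with $M=\partial_KU_K$. For a finite-dimensional subspace $V\ne\{0\}$, and with $R=R(t,\delta,v)$ and $Y=Y(t,\delta,v)$, put

$$O:=\{v\in V:R\in U_K\},\qquad\Psi(v):=\Phi(t,R),\qquad g(v,\gamma):=\big(Y+\varphi(t,R,\gamma)\big)\big|_V. \tag{3.4}$$

Since $R$ takes values in $K$, Lemma 3.3 and (H1) show that these data are as required in Proposition 3.1, jointly in $(t,\delta,v)$, provided the zero set is compact.

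To check compactness, let $\delta\in I\subset(0,\delta_0]$ and $V\supseteq V_I$. The maps $\Psi$ and $g$ are defined on the closed set of all $(t,\delta,v)$ with $R\in\overline U_K$, and their zero set there is closed. Each zero gives a state with $w|_V=0$. Then $\langle v,w\rangle=0$, so the state is $I$-small. By Lemma 3.6, the zeros are bounded and none of them has $R\in\partial_KU_K$. Hence the zero set is compact and lies in the open set where $R\in U_K$.

For fixed $t$, $0<\delta\le\delta_0$ and $V\supseteq V_{\{\delta\}}$ we define

$$\operatorname{Deg}(A_t,H(t,\cdot),U):=d(g,\Psi,O).$$

**Proposition 3.7.** *This number depends neither on $V$, nor on $\delta$, nor on $t$.*

*Proof.* Let $V_{\{\delta\}}\subseteq V\subseteq V'=V\oplus W$. Choose an inner product on $V'$, with norm $|\cdot|$, for which the sum is orthogonal. On the set (3.4) for $V'$, consider the homotopy

$$g_s(v+z,\gamma):=\big(w|_V,\ (1-s)w|_W+sz\big),\qquad v\in V,\ z\in W,\ s\in[0,1],$$

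where $w:=Y+\varphi(t,R,\gamma)$ is evaluated at $v+z$.

At a zero we have $w|_V=0$. If $s<1$, then

$$\langle v+z,w\rangle=-\frac{s}{1-s}|z|^2\le0.$$

If $s=1$, then $z=0$ and $\langle v+z,w\rangle=0$. So every zero gives a $\{\delta\}$-small state whose residual vanishes on $V_{\{\delta\}}$. As before, Lemma 3.6 shows that the zero set of the homotopy is compact. By (F2) and (F4), the spaces $V'$ and $V$ give the same degree. Any two admissible spaces lie in a third, so the value is independent of $V$.

For $\delta,\delta'\in I\subset(0,\delta_0]$, choose $V\supseteq V_I+V_{\{\delta\}}+V_{\{\delta'\}}$. Then (F2) applies with either $\delta$ or $t$ as the parameter. $\square$

In particular, $\operatorname{Deg}(A,S,U)$ is the eventual value of $d(g,\Psi,O)$ for small $\delta$ and large $V$. It depends only on $A$, $S$ and $U_K$, and it is invariant under the homotopies $(A_t,H)$ just considered.

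**Proposition 3.8.** *Let $A$ be maximal monotone with $D(A)\subseteq K$. Let $S\in\mathcal S_A^+(\overline U_K)$, and suppose that $0\notin A(x)+S(x)$ on $\partial_KU_K$.*

(a) *If all solutions of $0\in A(x)+S(x)$ in $\overline U_K$ lie in the union of disjoint open sets $U_1,U_2\subseteq U$, then*

$$\operatorname{Deg}(A,S,U)=\operatorname{Deg}(A,S,U_1)+\operatorname{Deg}(A,S,U_2).$$

*In particular, the degree vanishes if there is no solution.*

(b) *If $x_0\in U\cap D(A)$ and $\langle x-x_0,u+y\rangle\ge0$ for all $x\in\partial_KU_K$, $u\in A(x)$ and $y\in S(x)$, then $\operatorname{Deg}(A,S,U)=1$.*

*Proof.* For (a), use Lemma 3.6 with $M:=\overline U_K\setminus(U_1\cup U_2)$. This set contains the relative boundaries of all three domains. The assertion then follows from (F1). The last statement is the case $U_1=U_2=\emptyset$.

For (b), choose $u_0\in A(x_0)$ and put

$$A_t:=A-tu_0,\qquad H(t,x):=(1-t)S(x)+tJ(x-x_0).$$

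The family $(A_t)$ is continuous, and (H1) and (H2) are clear.

It suffices to verify (H3) along subsequences. Write $y_n=(1-t_n)s_n+t_nJ(x_n-x_0)$ with $s_n\in S(x_n)$. By (H2) for $S$, we may assume that

$$s_n\rightharpoonup s,\qquad\langle x_n-x,s_n\rangle\to\alpha,\qquad\langle x_n-x,J(x_n-x_0)\rangle\to\beta.$$

Since $(1-t)\alpha+t\beta\le0$, we have $\alpha\le0$ or $\beta\le0$. In either case $x_n\to x$, by (H3) for $S$ or by (J1). Then $\alpha=0$, so $s\in S(x)$, and hence $y\in H(t,x)$.

A solution $x\in\partial_KU_K$ for some $t>0$ would give $u\in A(x)$ and $y\in S(x)$ with

$$0=(1-t)\langle x-x_0,u+y\rangle+t\langle x-x_0,u-u_0\rangle+t\|x-x_0\|^2>0.$$

So we may compute the degree at $t=1$, where $0\in A_1(x_0)$.

Take $\delta\le1$ and $V\ni x_0$. Then $x_0\in O$, because $R(1,\delta,x_0)=x_0$. The map $g$ does not depend on $\gamma$. For $v=x+\delta J^{-1}(u)\ne x_0$ with $u\in A_1(x)$ we have

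$$\begin{aligned}\langle v-x_0,g(v)\rangle&=\langle x-x_0+\delta J^{-1}(u),\,u+J(x-x_0)\rangle\\&\ge\|x-x_0\|^2+\delta\|u\|^2-\delta\|u\|\,\|x-x_0\|>0.\end{aligned}$$

Hence the linear homotopy from $g$ to $v\mapsto v-x_0$ has the only zero $x_0$. By (F2) and (F3), the degree is $1$. $\square$

**Remark 3.9.** Let $K=X$, and let $S$ be single-valued, bounded, demicontinuous and of class $(S_+)$. Then $\operatorname{Deg}(A,S,U)$ is Browder's degree.

For $A=0$, (3.4) is the usual Galerkin scheme. In general, the Yosida approximations $A_\varepsilon:=(A^{-1}+\varepsilon J^{-1})^{-1}$, $\varepsilon\ge0$, form a continuous family. By Lemma 3.5, $A_\varepsilon+S$ has no zero on $\partial U$ for small $\varepsilon$. This family and the homotopy $((1-t)A_\varepsilon,\,tA_\varepsilon+S)$ give $\operatorname{Deg}(A,S,U)=\operatorname{Deg}(0,A_\varepsilon+S,U)$ for small $\varepsilon>0$. The latter is the definition in [11].

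We turn to an arbitrary monotone map $T$. The existence statement in the next lemma is a known consequence of the theorem of Debrunner and Flor [13]. We include a proof by the convex-analytic method of Simons and Zălinescu [23].

**Lemma 3.10.** *Every monotone map $T$ has a $K$-extension. Each $K$-extension $A$ satisfies $T+N_K\subseteq A\subseteq T_K$, and $T_K$ is the union of all $K$-extensions.*

*Proof.* By Zorn's lemma, $T\cap(K\times X^*)$ lies in a set $A$ which is maximal among the monotone subsets of $K\times X^*$. This set is nonempty. By (J2), it suffices to show that $A+J$ is onto. Since $A-f$ has the same maximality property for each $f\in X^*$, we need only show that $0$ lies in the range.

Let $j(x):=\frac12\|x\|^2$ on $K$ and $j(x):=\infty$ elsewhere. Its conjugate $j^*$ is finite and continuous, and $j^{**}=j$. Put $k(x,u):=\frac12\|x\|^2+j^*(-u)$. Let $(x,u,r)$ be a convex combination of points $(\xi,\eta,\langle\xi,\eta\rangle)$ with $(\xi,\eta)\in A$. Then $x\in K$, and monotonicity and Young's inequality give

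$$r\ge\langle x,u\rangle\ge-k(x,u).$$

Separate these convex combinations from the open convex set $\{(x,u,r):r<-k(x,u)\}$. Since $k$ is finite everywhere, the separating hyperplane is the graph of an affine function

$$h(x,u)=\langle x,q\rangle+\langle p,u\rangle+\alpha,$$

with $h\ge-k$ everywhere and $h(\xi,\eta)\le\langle\xi,\eta\rangle$ on $A$. The first inequality means $\alpha\ge\frac12\|q\|^2+j(p)$, so $p\in K$. The second now gives

$$\langle\xi-p,\eta-q\rangle\ge\langle p,q\rangle+\tfrac12\|p\|^2+\tfrac12\|q\|^2\ge0\quad\text{for all }(\xi,\eta)\in A.$$

Thus $(p,q)\in A$. Inserting $(\xi,\eta)=(p,q)$, we see that the middle term vanishes. Hence $q=-J(p)$, as required.

If $A$ is any $K$-extension, then $A\subseteq T_K$ by monotonicity. The monotone map $A+N_K$ contains $A$, so it equals $A$, and therefore $T+N_K\subseteq A$. Finally, a point of $T_K$ can be added to $T\cap(K\times X^*)$ without destroying monotonicity. Hence it lies in some $K$-extension. $\square$

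Next we join two extensions by a path. In a Hilbert space, the path below is the resolvent average of [5]. Its form in Banach spaces is modelled on the kernel average of Bauschke and Wang [6].

**Lemma 3.11.** *Any two $K$-extensions $A_0,A_1$ of $T$ are joined by a continuous family of $K$-extensions.*

*Proof.* Let $\mathcal R$ be the set of all pairs $(z_0,z_1)$ with $z_i=(x_i,u_i)\in A_i$ and

$$u_0-u_1=-J(x_0-x_1).$$

Define

$$A_t:=\{(1-t)z_0+tz_1:(z_0,z_1)\in\mathcal R\}.$$

This is consistent for $t=0$. Indeed, given $z_0\in A_0$, by (J2) there is $z_1\in A_1$ with $u_1+J(x_1-x_0)=u_0$. The case $t=1$ is symmetric.

The domain of $A_t$ lies in $K$, since $K$ is convex. Taking $z_0=z_1$ shows that $A_t\supseteq A_0\cap A_1\supseteq T\cap(K\times X^*)$. The continuity condition follows by keeping $(z_0,z_1)$ fixed and varying $t$. It remains to prove that $A_t$ is maximal monotone for $0<t<1$.

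Put $\pi(x,u):=\langle x,u\rangle$. For $(z_0,z_1),(z_0',z_1')\in\mathcal R$ and $d_i:=z_i-z_i'$ we have

$$\pi\big((1-t)d_0+td_1\big)=(1-t)\pi(d_0)+t\pi(d_1)-t(1-t)\pi(d_0-d_1).$$

Here $\pi(d_i)\ge0$. Also $\pi(d_0-d_1)\le0$, because $z_0-z_1$ and $z_0'-z_1'$ lie in the graph of $-J$. So $A_t$ is monotone.

Subtracting $f\in X^*$ from both $A_0$ and $A_1$ subtracts $f$ from $A_t$. By (J2), it therefore suffices to show that $0$ lies in the range of $A_t+J$. Write $\bar x:=(1-t)x_0+tx_1$, and equip $X\times X$ with the equivalent norm

$$\big(\|\bar x\|^2+t(1-t)\|x_0-x_1\|^2\big)^{1/2}.$$

This space is isometric to the $\ell^2$-sum of two copies of $X$, so it is strictly convex together with its dual. Its duality map is

$$(x_0,x_1)\mapsto\big((1-t)J(\bar x)+t(1-t)J(x_0-x_1),\ \ tJ(\bar x)-t(1-t)J(x_0-x_1)\big).$$

Apply (J2) to the maximal monotone map $(x_0,x_1)\mapsto(1-t)A_0(x_0)\times tA_1(x_1)$. We obtain $u_i\in A_i(x_i)$ with

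$$u_0=-J(\bar x)-tJ(x_0-x_1),\qquad u_1=-J(\bar x)+(1-t)J(x_0-x_1).$$

Thus $(z_0,z_1)\in\mathcal R$ and $(1-t)u_0+tu_1=-J(\bar x)$. That is, $0\in A_t(\bar x)+J(\bar x)$. $\square$

*Proof of Theorem 2.5(a).* The inclusion is contained in Lemma 3.10. If $T+N_K$ is maximal monotone, then it coincides with every $K$-extension, and hence with their union $T_K$. Conversely, if $T+N_K=T_K$, then this map equals any $K$-extension, and so it is maximal monotone. $\square$

*Proof of Theorem 2.4.* Let $A$ be a $K$-extension of $T$. Since $A\subseteq T_K$, we have $S\in\mathcal S_A^+(\overline U_K)$, and every solution of $0\in A(x)+S(x)$ is a weak solution. In particular, none lies in $\partial_KU_K$. We put

$$\deg_K(T,S,U):=\operatorname{Deg}(A,S,U).$$

To see that the choice of $A$ is irrelevant, join two $K$-extensions by a family $(A_t)$ as in Lemma 3.11. Then $A_t\subseteq T_K$ for every $t$. Hence $H(t,x):=S(x)$ belongs to $\mathcal S_A^+([0,1]\times\overline U_K)$, and $0\notin A_t(x)+S(x)$ on $\partial_KU_K$. By Proposition 3.7, both extensions give the same degree.

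Property (a) follows from Proposition 3.7. In the first case we use one fixed $K$-extension. In the second case we use $A_t=T_t+N_K=(T_t)_K$.

Properties (b) and (c) follow from Proposition 3.8(a), which applies to each $K$-extension. Property (d) follows from Proposition 3.8(b), because $x_0\in D(A)$ and $A\subseteq T_K$.

In (e) we have $(T')_K\subseteq T_K$, and the graph of $(T')_K$ is closed as in Remark 2.3. So $\deg_K(T',S,U)$ is defined. Every $K$-extension of $T'$ is a $K$-extension of $T$, so the two degrees agree. $\square$

*Proof of Theorem 2.5(b).* If $T+N_K$ is maximal monotone, then $\deg_K(T,S,U)$ has the two properties, by Theorems 2.4 and 2.5(a).

Conversely, suppose that such a function exists. Given $f\in X^*$, put $S(x):=J(x-x_0)-f$, and let $U$ be the open ball with centre $x_0$ and radius $r>\|f\|$. On $\partial_KU_K$ we have

$$\langle x-x_0,S(x)\rangle\ge r(r-\|f\|)>0.$$

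Also $\langle x-x_0,u\rangle\ge0$ for all $u\in T(x)+N_K(x)$, since $0\in T(x_0)$. So there is no strong solution in $\partial_KU_K$, and the two properties give one in $U$. Thus $T+N_K+J(\cdot-x_0)$ is onto. After a translation, (J2) shows that $T+N_K$ is maximal monotone. $\square$
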